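\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{cite,amsmath,amsfonts,amssymb}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf Worst-Case Transients of Discrete-Time Adaptive Control\\ with Gradient Laws and High-Order Tuners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether high-order tuners improve the closed-loop transient of discrete-time adaptive control. The plants are linear and noise-free, with measured state, known input matrix and matched uncertainty. The reference model is fixed, and the initial parameter error $M$ is large. First, we show that unless the reference state matrix is a multiple of the identity, the worst-case overshoot is at least $e^{cM\log M}$ for every stable linear tuner, of any order, that meets a generic nonresonance condition. This includes normalized gradient descent and the tuner used by Fisher and Annaswamy, with all gains allowed by their stability theorem. If, in addition, a real eigenvector of the reference model lies in the range of the input matrix, the bound becomes $e^{cM^2}$, and this order is exact for both laws. Second, we show that the projection algorithm has polynomial overshoot exactly when the reference state matrix is a multiple of the identity, and we find its growth order for every second-order model. Third, for plants with fewer inputs than states, the best logarithmic overshoot among all continuous tuners of finite gain, linear or not, is of order $M$.
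\end{abstract}

\section{INTRODUCTION}

Direct adaptive control offers global stability with no excitation and no good initial estimate. In discrete time, this guarantee goes back to the normalized gradient laws of \cite{GRC,GS}. It says that the tracking error is bounded and tends to zero, but not how large the error becomes first.

High-order tuners filter the gradient before applying it. They originate in \cite{Morse}. A discrete-time version related to Nesterov's method was given in \cite{Gaudio}, and its convergence under persistent excitation was studied in \cite{Cui}. Fisher and Annaswamy \cite{FA} placed this tuner in feedback and proved asymptotic tracking from any initial estimate. Their simulations showed at most a slight advantage over gradient descent, and they asked how faster convergence of the state error could be obtained in discrete time.

Examples of poor adaptive transients have long been known \cite{ZB}, but the general estimates are upper bounds. Miller and Shahab \cite{Miller,SM} prove linear-like bounds for a projection algorithm, with constants that depend on a compact parameter set. Boveiri and Mohajerin Esfahani \cite{BM} bound the regret of mirror-descent laws and reduce its dependence on dimension. Chen and Hazan \cite{CH} give a lower bound for all controllers that is exponential in the plant order. None of these determines how the transient of a given law grows with the initial parameter error $M$ when the order is fixed. Adversarial regressors do not settle this either, since in closed loop a linear plant must generate the regressors itself.

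The main contribution of this paper is a lower bound for the closed loop. It applies to linear tuners of any order that satisfy a stability and nonresonance assumption, which we verify for the two laws in \cite{FA}. Unless the reference state matrix is a multiple of the identity, their worst-case overshoot is at least $e^{cM\log M}$. For some reference models with two states it is at least $e^{cM^2}$, which is as large as the Lyapunov analysis in \cite{FA} permits. Momentum therefore does not improve the worst-case order. We also characterize when the projection algorithm has polynomial overshoot, and give a nonlinear tuner that is order-optimal among continuous finite-gain laws on underactuated plants. We know of no earlier matching bounds of this kind.

Two earlier ideas are used. Mareels and Bitmead \cite{MB} studied a deadbeat first-order adaptive controller on an \emph{undermodeled} second-order plant, and found a period-two orbit of the ratio of successive outputs. We show that an exactly modeled plant can imitate that situation for a number of steps of order $M^2$, and that the orbit survives high-order tuning. Our polynomial bound is a quantitative version of the dimension reduction behind Gay's theorem that Broyden's method solves $n$ linear equations in $2n$ steps \cite{Gay}.

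Section \ref{sec:setting} defines the overshoot. Section \ref{sec:first} treats gradient descent, and Section \ref{sec:high} contains the main result on high-order tuners. Section \ref{sec:example} gives examples and Section \ref{sec:end} concludes. All proofs are in the Appendix.

\section{PROBLEM SETTING}\label{sec:setting}

Consider the plant, reference model and control law
\begin{gather*}
x_{k+1}=A_px_k+Bu_k,\qquad x_{m(k+1)}=A_mx_{mk}+Br_k,\\
u_k=\hat\Theta_kx_k+r_k,
\end{gather*}
where $A_p\in\R^{n\times n}$ is unknown, $B\in\R^{n\times m}$ is known, and $r$ is bounded. This is the setting of \cite{FA} without the nonlinear terms, so lower bounds here are lower bounds for the class considered there.

\begin{assumption}\label{as:plant}
$A_m$ is Schur-stable, $(A_m,B)$ is controllable, $B$ has full column rank, and $A_m=A_p+B\Theta_*$ for some $\Theta_*$.
\end{assumption}

This assumption holds throughout. Let $e_k=x_k-x_{mk}$, $\tilde\Theta_k=\hat\Theta_k-\Theta_*$ and $B^+=(B^\top B)^{-1}B^\top$. As in \cite{KN,FA}, the prediction error $\varepsilon_{k+1}=B^+(e_{k+1}-A_me_k)$ is measured, and
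\begin{equation}\label{eq:loop}
x_{k+1}=A_mx_k+B(r_k+\varepsilon_{k+1}),\qquad \varepsilon_{k+1}=\tilde\Theta_kx_k .
\end{equation}
For a fixed $\mu>0$, put
\begin{gather*}
N_k=\max\{\mu,\|x_k\|^2\},\qquad q_k=\|\varepsilon_{k+1}\|/\sqrt{N_k},\\
\nabla\bar f_k(Z)=(Z-\Theta_*)x_kx_k^\top/N_k .
\end{gather*}
The gradient is computable because $\Theta_*x_k=\hat\Theta_kx_k-\varepsilon_{k+1}$.

\subsection{The Worst-Case Overshoot}

Let $R=1+\|x_0\|+\|x_{m0}\|+\sup_k\|r_k\|$. For a given adaptive law and initial estimate, define
\begin{equation*}
\Gamma(M)=\sup\ \|e_k\|/R .
\end{equation*}
The supremum is over all times, initial states and bounded inputs, and all plants with $\|\tilde\Theta_0\|_F\le M$.

The symbols $c,C$ denote positive constants that depend only on $(A_m,B)$, $\mu$ and the adaptive law. The same holds for the constants in $O(\cdot)$ and $\asymp$. All statements are for sufficiently large $M$. Since $\|x_{mk}\|\le CR$, it suffices to estimate $\|x_k\|/R$.

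We call the reference model \emph{scalar} if $A_m=aI$, which forces $m=n$. We say that it has an \emph{actuated mode} if some real eigenvector of $A_m$ lies in the range of $B$.

\subsection{Preliminaries}

A standard Gronwall argument gives the following bound.

\begin{proposition}\label{pr:upper}
If an adaptive law guarantees $\sum_kq_k^2\le C\|\tilde\Theta_0\|_F^2$, then $\log\Gamma(M)\le CM^2$.
\end{proposition}
\begin{proof} See Appendix \ref{ap:upper}. \end{proof}

\section{TRANSIENTS OF THE FIRST-ORDER APPROACH}\label{sec:first}

The normalized gradient law is
\begin{equation}\label{eq:gd}
\hat\Theta_{k+1}=\hat\Theta_k-\gamma\nabla\bar f_k(\hat\Theta_k),\qquad 0<\gamma<2 .
\end{equation}
Each step lowers $\|\tilde\Theta_k\|_F^2$ by at least $\gamma(2-\gamma)q_k^2$ \cite{GS,FA}, so Proposition \ref{pr:upper} applies. The choice $\gamma=1$ is the projection algorithm.

\subsection{Overshoot of the Gradient Descent Adaptive Law}

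\begin{theorem}\label{th:proj}
For the projection algorithm, the following hold.
\begin{enumerate}
\item[(a)] If the reference model is scalar, then $\log\Gamma(M)\asymp\log M$. Otherwise $\log\Gamma(M)\ge cM\log M$.
\item[(b)] If it is not scalar and has an actuated mode, then $\log\Gamma(M)\asymp M^2$.
\item[(c)] If $n=2$ and there is no actuated mode, then $\log\Gamma(M)\asymp M\log M$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{ap:proj}. \end{proof}

For $n=2$, this gives the order of $\log\Gamma$ for every reference model.

\begin{remark}\label{rem:full}
If $m=n$, add $-B^{-1}A_me_k$ to the input and use $\varepsilon_{k+1}=B^{-1}e_{k+1}$. Then $x_{k+1}=B\tilde\Theta_kx_k+x_{m(k+1)}$, which is \eqref{eq:loop} with $A_m=0$ and an input of size at most $CR$. By part (a), this one term makes the overshoot of the projection algorithm polynomial.
\end{remark}

The large transients of \eqref{eq:gd} are not confined to exceptional data.

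\begin{proposition}\label{pr:open}
Let $m=1$, $n\ge2$, $r\equiv0$ and $x_{m0}=0$, and use \eqref{eq:gd}. Draw $\tilde\Theta_0$ and $x_0$ independently and uniformly from the centered balls of radii $M$ and $R_0\ge8\sqrt\mu$. With probability at least $cM^{-n/2}$,
\[
\sup_k\|e_k\|\ge M^{cM}R_0 .
\]
Hence the mean peak error is also at least $M^{cM}R_0$, with a smaller $c$.
\end{proposition}
\begin{proof} See Appendix \ref{ap:open}. \end{proof}

\section{TRANSIENTS WITH A HIGH-ORDER TUNER}\label{sec:high}

The tuner of \cite{Gaudio,FA} starts from $\hat\Xi_0=\hat\Theta_0$ and sets
\begin{equation}\label{eq:ht}
\begin{aligned}
\hat\Theta_{k+1}&=(1-\beta)\big(\hat\Theta_k-\gamma\beta\nabla\bar f_k(\hat\Theta_k)\big)+\beta\hat\Xi_k,\\
\hat\Xi_{k+1}&=\hat\Xi_k-\gamma\nabla\bar f_k(\hat\Theta_{k+1}).
\end{aligned}
\end{equation}
The stability theorem of \cite{FA} allows the gains
\begin{equation}\label{eq:gains}
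\begin{gathered}
0<\beta<2,\qquad 0<\gamma<\sqrt{(2-\beta)/\beta},\\
2(1-\gamma)>\frac{\gamma(2-3\beta)^2}{\beta(2-(1+\gamma^2)\beta)} .
\end{gathered}
\end{equation}
For these gains, the proof of \cite[Proposition 3]{FA} shows that each step lowers $\|\hat\Xi_k-\Theta_*\|_F^2+\|\hat\Theta_k-\hat\Xi_k\|_F^2$ by at least $cq_k^2$. Proposition \ref{pr:upper} therefore applies.

More generally, a \emph{linear tuner of order $d$} stores matrices $Z^1_k,\dots,Z^d_k$, all initialized at $\hat\Theta_0$, and outputs $\hat\Theta_k=Z^1_k$. Whenever $\|x_k\|^2\ge\mu$, it updates
\begin{equation}\label{eq:lin}
Z^i_{k+1}=\sum_{j=1}^d\Big(F_{ij}Z^j_k+(H-F)_{ij}\nabla\bar f_k(Z^j_k)\Big).
\end{equation}
Here $F,H\in\R^{d\times d}$ and $F\one=\one$, where $\one$ is the vector of ones. The update for $\|x_k\|^2<\mu$ is arbitrary.

The matrix $H$ acts on the errors along $x_k$, and $F$ acts on the errors orthogonal to $x_k$. Nested gradient evaluations, as in \eqref{eq:ht}, reduce to \eqref{eq:lin} because $x_kx_k^\top/N_k$ is then a projection. Let
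\[
S(z)=(z-1)\big[(zI-H)^{-1}\one\big]_1 .
\]

\begin{assumption}\label{as:tuner}
The powers of $F$ are bounded, $H$ is Schur-stable, and
\begin{equation}\label{eq:nonres}
S(z)\ne zS(-1)\quad\text{for all }|z|=1 .
\end{equation}
\end{assumption}

The first two conditions say that the tuner stays bounded in unexcited directions and converges along a constant regressor. The nonresonance condition \eqref{eq:nonres} is generic.

\subsection{Overshoot of Linear High-Order Tuners}

\begin{proposition}\label{pr:nonres}
For each $d$, condition \eqref{eq:nonres} holds for all Schur-stable $H$ outside a proper algebraic subset. Assumption \ref{as:tuner} holds for \eqref{eq:gd}, and for \eqref{eq:ht} with all gains in \eqref{eq:gains}.
\end{proposition}
\begin{proof} See Appendix \ref{ap:nonres}. \end{proof}

The following theorem is our main result.

\begin{theorem}\label{th:main}
Consider a linear tuner of any order that satisfies Assumption \ref{as:tuner}, and a reference model that is not scalar.
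\begin{enumerate}
\item[(a)] $\log\Gamma(M)\ge cM\log M$.
\item[(b)] If there is an actuated mode, then $\log\Gamma(M)\ge cM^2$.
\end{enumerate}
In case (b), $\log\Gamma(M)\asymp M^2$ for \eqref{eq:gd}, and for \eqref{eq:ht} with all gains in \eqref{eq:gains}.
\end{theorem}
\begin{proof} See Appendix \ref{ap:main}. \end{proof}

\begin{remark}
The reference input in the proof vanishes after a number of steps that does not depend on $M$. All later growth is produced by the adaptive loop alone. The trajectories satisfy $\|x_k\|^2\ge\mu$ while they grow, so taking $\mu=0$, as in \cite{Miller,SM}, does not remove them.
\end{remark}

\subsection{Nonlinear Tuners of Finite Gain}

Now let $\hat\Theta_k$ be any causal, continuous function of the data $(x_j,\varepsilon_{j+1})$, with $\hat\Theta_0$ fixed. The tuner has \emph{finite gain} if, for all data,
\begin{equation}\label{eq:fg}
\|\hat\Theta_{k+1}-\hat\Theta_k\|_F\le C\max_{j\le k}q_j .
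\end{equation}
Memory, computation and time variation are unrestricted.

One such tuner keeps a least-squares estimate as its auxiliary variable. Starting from $\hat\Xi_0=\hat\Theta_0$ and $\Sigma_0=I$, and writing $W_k=1+x_k^\top\Sigma_kx_k$, let
\begin{equation}\label{eq:rl}
\begin{aligned}
\hat\Xi_{k+1}&=\hat\Xi_k-\big((\hat\Xi_k-\hat\Theta_k)x_k+\varepsilon_{k+1}\big)x_k^\top\Sigma_k/W_k,\\
\Sigma_{k+1}&=\Sigma_k-\Sigma_kx_kx_k^\top\Sigma_k/W_k,\\
\hat\Theta_{k+1}&=\operatorname*{arg\,min}_{\|Z-\hat\Theta_k\|_F\le q_k}\|Z-\hat\Xi_{k+1}\|_F .
\end{aligned}
\end{equation}

\begin{theorem}\label{th:fg}
If $m<n$, every continuous tuner of finite gain has $\log\Gamma(M)\ge cM$, even with $r\equiv0$. For any $m\le n$, the tuner \eqref{eq:rl} is continuous, has finite gain, and achieves $\log\Gamma(M)\le CM$ and $e_k\to0$.
\end{theorem}
\begin{proof} See Appendix \ref{ap:fg}. \end{proof}

\begin{remark}
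The lower bounds are caused by the adaptive law, not by a lack of information. The orthogonalized projection algorithm \cite{GS} violates \eqref{eq:fg}. It keeps $\|\tilde\Theta_k\|_F\le M$ and makes at most $n$ nonzero prediction errors, so it has $\Gamma(M)\le CM^n$.
\end{remark}

\section{SECOND-ORDER EXAMPLES}\label{sec:example}

For the projection algorithm, Theorem \ref{th:proj} gives the following orders.
\begin{center}
\begin{tabular}{ccc}
$A_m$ & $B$ & order of $\log\Gamma(M)$\\ \hline
$\mathrm{diag}(1/2,1/2)$ & $I$ & $\log M$\\
$\mathrm{diag}(1/2,1/3)$ & $I$ & $M^2$\\
$\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$ & $[1,0]^\top$ & $M\log M$
\end{tabular}
\end{center}
The first two models differ only in one pole. On the second, \eqref{eq:ht} also has order $M^2$, while \eqref{eq:rl} has order at most $M$.

The third model shows the mechanism informally. With $r\equiv0$, the state is $(y_k,y_{k-1})$ and $y_{k+1}=\tilde\theta_1y_k+\tilde\theta_2y_{k-1}$. When $\tilde\theta_2\approx-M$, the ratio $y_{k+1}/y_k$ can alternate near $\pm\sqrt{2M}$. The first coordinate then dominates the regressor. Nearly all of each update goes into $\tilde\theta_1$, which only changes sign, while $\tilde\theta_2$ moves by about one unit per step. The growth thus hides the parameter that causes it, for a number of steps of order $M$.

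\section{CONCLUSIONS AND FUTURE WORK}\label{sec:end}

On a reference model that is not scalar, linear tuners satisfying Assumption \ref{as:tuner} have worst-case transients that are super-exponential in the initial parameter error. With an actuated mode, gradient descent and the tuner of \cite{FA} both have logarithmic overshoot of order $M^2$. A nonlinear finite-gain tuner lowers this to order at most $M$, and for fully actuated plants Remark \ref{rem:full} gives polynomial overshoot with the projection algorithm.

These results are asymptotic in $M$ and leave room for the modest gains seen in \cite{FA}. Without an actuated mode, a gap between $M\log M$ and $M^2$ remains for \eqref{eq:gd} and \eqref{eq:ht}, except in the case of Theorem \ref{th:proj}(c). The average-case bound is proved only for gradient descent. Extending it to \eqref{eq:ht}, and treating tuners that violate \eqref{eq:nonres}, are natural next steps.

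\appendix

Write $A=A_m$, and fix a norm $|\cdot|_*$ and $\lambda_0<1$ with $|Ax|_*\le\lambda_0|x|_*$. Other auxiliary symbols are local to each proof. The lower bounds in Theorem \ref{th:proj} use Proposition \ref{pr:nonres} and Theorem \ref{th:main}, whose proofs do not depend on it.

\subsection{Proof of Proposition \ref{pr:upper}}\label{ap:upper}

Let $X_k=\max\{|x_k|_*,C_0R\}$. For $C_0$ large, \eqref{eq:loop} gives $|x_{k+1}|_*\le(\lambda+Cq_k)X_k$ with $\lambda<1$. Since $\lambda+Cq\le1+C^2q^2/(4(1-\lambda))$, we get $X_{k+1}\le e^{C'q_k^2}X_k$. Hence $X_k\le CRe^{CM^2}$.

\subsection{Proof of Theorem \ref{th:proj}}\label{ap:proj}

One step of \eqref{eq:loop} gives $\Gamma(M)\ge cM$. The other lower bounds, and part (b), follow from Theorem \ref{th:main}. It remains to prove the upper bounds in (a) and (c).

\emph{Excursions.} Let $h_0=MR\max\{1,\|B\|,\sqrt\mu\}$ and $\Lambda=C_0M$ with $C_0$ large. Since $\|\tilde\Theta_k\|_F\le M$, we have $\|B\tilde\Theta_k\|\le\Lambda$ and
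\begin{equation}\label{eq:step}
\|x_{k+1}\|\le\Lambda\max\{\|x_k\|,h_0\}.
\end{equation}
Consider a time at which $\|x_k\|$ equals its running maximum $X>h_0$. Move the time origin to just after the last earlier time with $\|x_k\|\le h_0$. We obtain an interval $0\le k\le K$ with
\[
h_0<\|x_k\|\le X=\|x_K\|,\qquad \|x_0\|\le\Lambda h_0 .
\]
On this interval $\|Br_k\|\le h_0/M$ and $\tilde\Theta_{k+1}=\tilde\Theta_k(I-\hat x_k\hat x_k^\top)$, where $\hat x_k=x_k/\|x_k\|$. Moreover,
\[
|x_{k+1}|_*\le(\lambda_0+C/M+Cq_k)|x_k|_* .
\]
Fix $\bar q>0$ so that this factor is at most $(1+\lambda_0)/2$ when $q_k\le\bar q$. It is always at most $\Lambda$. Call a step $k<K$ \emph{active} if $q_k>\bar q$, and let $K_a$ be the number of active steps. Using $\|x_K\|\ge\|x_0\|$ for the second inequality, we get
\begin{equation}\label{eq:exc}
X\le C\Lambda^{K_a+1}h_0,\qquad K\le C(K_a+1)\log M .
\end{equation}
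Also $K_a\le M^2/\bar q^2$, so $\sqrt{K+4}+1\le\Lambda^2$.

\emph{Upper bound in (a).} Let $A=aI$ and $E_k=B\tilde\Theta_k$. Define $h_{j+1}=\Lambda^5\sqrt{h_jX}$, and suppose that $h_n<X$. Then $h_0\le\dots\le h_n<X$.

We construct, for $j=0,\dots,n$, an orthogonal projection $P_j$ of rank $j$ and a time $t_j\le K$ such that
\begin{equation}\label{eq:ind}
\|x_{t_j}\|\le\Lambda h_j,\qquad \|P_jx_k\|\le h_j\quad(t_j\le k\le K).
\end{equation}
Take $P_0=0$ and $t_0=0$. Given \eqref{eq:ind} for some $j<n$, put
\[
\ell=\Lambda\sqrt{h_jX},\qquad \delta=h_j/\ell\le1/2,\qquad Q=I-P_j .
\]
Then $\Lambda h_j\le\ell$ and $\Lambda^4\ell=h_{j+1}<X$. Let $t-1$ be the last time in $[0,K]$ with $\|x_{t-1}\|\le\ell$. Then $t>t_j$, and \eqref{eq:step} gives $t<K$ and $\|x_{t+1}\|\le\Lambda^2\ell$. For $t\le k\le K$ we have $\|P_j\hat x_k\|\le\delta$.

Since $E_{t+1}\hat x_t=0$, we have $\|E_{t+1}Q\hat x_t\|\le\Lambda\delta$, while $\|Q\hat x_t\|\ge1/2$. So $QE_{t+1}Q$, as a map of the range of $Q$ to itself, has a singular value at most $2\Lambda\delta$. Choose a unit vector $w$ in that range with $\|QE_{t+1}^\top w\|\le2\Lambda\delta$.

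The vectors $v_k=E_k^\top w$ satisfy $v_{k+1}=v_k-(v_k^\top\hat x_k)\hat x_k$. Hence, for $t<k<K$,
\begin{align*}
\|Qv_{k+1}\|^2&\le\|Qv_k\|^2-2(v_k^\top\hat x_k)(v_k^\top Q\hat x_k)+(v_k^\top\hat x_k)^2\\
&=\|Qv_k\|^2+(v_k^\top P_j\hat x_k)^2-(v_k^\top Q\hat x_k)^2\\
&\le\|Qv_k\|^2+\Lambda^2\delta^2 .
\end{align*}
It follows that, for $t<k\le K$,
\[
|v_k^\top x_k|\le(\sqrt{K+4}+1)\Lambda\delta X\le\Lambda^3\delta X=\Lambda\ell .
\]
Now $w^\top x_{k+1}=aw^\top x_k+v_k^\top x_k+w^\top Br_k$. Therefore
\[
|w^\top x_k|\le\Lambda^2\ell+\frac{\Lambda\ell+h_0}{1-|a|}\le\Lambda^3\ell\quad(t<k\le K).
\]
Thus \eqref{eq:ind} holds for $P_{j+1}=P_j+ww^\top$ and $t_{j+1}=t+1$.

For $j=n$, \eqref{eq:ind} gives $X\le h_n$, a contradiction. Hence
\[
1\le h_n/X=\Lambda^{10(1-2^{-n})}(h_0/X)^{2^{-n}},
\]
so $X\le\Lambda^{10(2^n-1)}h_0$. This is a polynomial bound in $M$.

\emph{Upper bound in (c).} By \eqref{eq:exc}, it suffices to show that $K_a\le CM$. Since $n=2$ and $\tilde\Theta_1x_0=0$, there is a unit vector $u$ with $\tilde\Theta_k=u\theta_k^\top$ for $k\ge1$. Put $b=Bu$ and $M_k=\|\theta_k\|$.

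Let $K'$ be the last active step. We may assume $K'\ge2$. Then $M_k>\bar q$ for $1\le k\le K'$. Let $\omega_k=q_k^2/M_k$. Since $M_{k+1}^2=M_k^2-q_k^2$,
\begin{equation}\label{eq:omega}
\sum_{k=1}^{K'}\omega_k\le2M .
\end{equation}

Let $J$ be the rotation by $\pi/2$. For $1\le k<K'$, the vector $\xi_k=J\theta_{k+1}/M_{k+1}$ equals $\pm\hat x_k$, and $\theta_k=\theta_{k+1}+\sigma_k\xi_k$ with $|\sigma_k|=q_k$. Define
\[
f(\xi)=\det[\xi,A\xi],\qquad \psi(\xi)=\det[\xi,b],
\]
and write $f_k,\psi_k$ for their values at $\xi_k$. We have $x_{k+1}=\pm\|x_k\|(A\xi_k+\sigma_kb)+Br_k$ and $|\det[\xi_k,\hat x_{k+1}]|=q_{k+1}/M_{k+1}$. Hence
\[
D_k:=|f_k+\sigma_k\psi_k|\le C(1+q_k)\frac{q_{k+1}}{M_{k+1}}+\frac1M .
\]
If $M_{k+1}\ge M_k/2$, then $q_kq_{k+1}/M_{k+1}\le\omega_k+\omega_{k+1}$. Otherwise $q_k\ge M_k/2$, and $q_kq_{k+1}/M_{k+1}\le q_k\le2\omega_k$. Also $q_{k+1}/M_{k+1}\le\sqrt{\omega_{k+1}/\bar q}$. Therefore
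\begin{equation}\label{eq:D}
D_k\le C\big(\omega_k+\omega_{k+1}+\sqrt{\omega_{k+1}}\big)+1/M .
\end{equation}

The function $f\psi$ is odd. So $\alpha\mapsto(f\psi)(J(\cos\alpha,\sin\alpha)^\top)$ has mean zero, and has a $2\pi$-periodic antiderivative $G$ with $G(0)=0$. In polar coordinates, set $\Phi(\theta)=\|\theta\|G(\alpha)$. Its gradient is $O(1)$, its Hessian is $O(1/\|\theta\|)$, and $\nabla\Phi(\theta_{k+1})^\top\xi_k=f_k\psi_k$.

The segment from $\theta_{k+1}$ to $\theta_k$ stays at distance at least $M_{k+1}$ from zero. Use the Hessian bound if $M_{k+1}\ge M_k/2$, and the gradient bound otherwise. In both cases,
\[
\Phi(\theta_k)-\Phi(\theta_{k+1})=\sigma_kf_k\psi_k+O(\omega_k).
\]
Summing over $1\le k<K'$ gives $\sum\sigma_kf_k\psi_k=O(M)$. Now $f_k^2\le|f_k|D_k-\sigma_kf_k\psi_k$, and \eqref{eq:D} gives
\[
|f_k|D_k\le\tfrac12f_k^2+C(\omega_k+\omega_{k+1}+M^{-2}).
\]
Hence $\sum f_k^2\le C(M+K/M^2)$.

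There is no actuated mode, so $f$ and $\psi$ have no common zero on the unit circle. By compactness, $|f|+\bar q|\psi|\ge c$ there, uniformly in $u$. At an active step this gives $2|f_k|+D_k\ge c$. By \eqref{eq:D}, it follows that $f_k^2+\omega_k+\omega_{k+1}\ge c'$. Summing, and using \eqref{eq:omega} and \eqref{eq:exc}, we obtain
\[
K_a\le CM+C(K_a+1)M^{-2}\log M .
\]
Thus $K_a\le CM$.

\subsection{A Reduced Model of the Growing Loop}\label{ap:red}

Fix a tuner satisfying Assumption \ref{as:tuner}. Taking $z=-1$ in \eqref{eq:nonres} shows that $g=1/S(-1)$ is defined.

For a unit vector $b$ in the range of $B$, let $Q=I-bb^\top$ and $\eta=\|QAb\|\le\|A\|$. Suppose $\eta>0$, and put $b_\perp=QAb/\eta$. Take
\[
\tau>0,\qquad L\ge1/\tau,\qquad K=\lfloor\tau L^2/\eta^2\rfloor .
\]
Let $s_{-1},s_0,\dots$ be numbers with $1/2\le|s_k|\le2$. Let $y_0\ge2\sqrt\mu$, and let $v_0$ satisfy
\begin{equation}\label{eq:v0}
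b^\top v_0=1,\qquad \|(L/\eta)Qv_0-b_\perp/s_{-1}\|\le\tau .
\end{equation}
Define a path by
\[
y_{k+1}=Ls_ky_k,\quad v_{k+1}=b+\frac{Av_k}{Ls_k},\quad x_k=y_kv_k .
\]
Then $x_{k+1}=Ax_k+bLy_ks_k$. Run the tuner on these regressors from $\tilde\Theta_0=B^+b\,\theta_0^\top$, where
\begin{equation}\label{eq:th0}
\begin{gathered}
\theta_0=-(gL^2/\eta)b_\perp+L\zeta b+\theta',\\
|\zeta|\le2,\qquad b^\top\theta'=0,\qquad\|\theta'\|\le\tau L^2/\eta .
\end{gathered}
\end{equation}
The update \eqref{eq:lin} preserves the form $Z^i_k-\Theta_*=B^+b\,(\theta^i_k)^\top$. Let $V_k\in\R^{d\times n}$ have rows $(\theta^i_k)^\top$. Put $\zeta_k=V_kb/L$ and $p_k=V_kv_k/L$, and let $p^1_k$ be the first entry of $p_k$.

Since $B\tilde\Theta_kx_k=bLy_kp_k^1$, the path solves \eqref{eq:loop} with
\begin{equation}\label{eq:r}
r_k=B^+b\,Ly_k(s_k-p^1_k).
\end{equation}

\begin{lemma}\label{le:red}
Let $\tau$ be small and $\rho_k=-g/s_{k-1}$. For $0\le k\le K$, we have $1/2\le\|v_k\|\le2$, $\|x_k\|^2\ge\mu$, $\|p_k\|\le C$, and
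\begin{equation}\label{eq:red}
\begin{aligned}
p_k&=\zeta_k+\rho_k\one+O(\tau),\\
\zeta_{k+1}&=H\zeta_k+\rho_k(H-I)\one+O(\tau).
\end{aligned}
\end{equation}
The constants do not depend on $b$, $L$ or $\tau$. The claims at step $k$ use only $s_{-1},\dots,s_{k-1}$.
\end{lemma}

\begin{proof}
Put $w_k=(L/\eta)Qv_k$. Then
\[
w_{k+1}=\big((b^\top v_k)b_\perp+QAw_k/L\big)/s_k .
\]
By induction, $\|v_k\|\le2$ and $\|w_k\|\le5$. It follows that $b^\top v_k$ and $\|v_k\|$ are $1+O(\tau)$, and that $w_k=b_\perp/s_{k-1}+O(\tau)$. As $|y_k|$ increases, $\|x_k\|^2\ge\mu$, so \eqref{eq:lin} applies. It reads
\[
V_{k+1}=FV_k+L(H-F)p_kv_k^\top/\|v_k\|^2 .
\]
With $U_k=(\eta/L^2)V_kQ$, we obtain the exact identities
\begin{align*}
p_k&=(b^\top v_k)\zeta_k+U_kw_k,\\
\zeta_{k+1}&=F\zeta_k+(H-F)p_k\,b^\top v_k/\|v_k\|^2,\\
U_{k+1}&=FU_k+(\eta/L)^2(H-F)p_kw_k^\top/\|v_k\|^2 .
\end{align*}
Let $\pi_k=1+\max_{j\le k}(\|p_j\|+\|\zeta_j\|)$. We have $FU_0=U_0$, the powers of $F$ are bounded, and $K(\eta/L)^2\le\tau$. Hence
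\[
U_k=-g\one b_\perp^\top+O(\tau\pi_k).
\]
Substituting this and using $F\one=\one$ gives \eqref{eq:red} with errors $O(\tau\pi_k)$. Since $H$ is Schur-stable and $\rho_k$ is bounded, $\pi_k\le C+C\tau\pi_k$. For small $\tau$ this gives $\pi_k\le2C$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:open}}\label{ap:open}

Here $F=1$, $H=1-\gamma$ and $g=1-\gamma/2$. Take $b=B/\|B\|$. Controllability and $n\ge2$ give $\eta>0$. Set $s_{-1}=-1$ and define $s_k=p_k$ recursively, so that $r_k=0$ in \eqref{eq:r}.

While $1/2\le|s_j|\le2$, Lemma \ref{le:red} shows that $(\zeta_k,s_{k-1})$ evolves, up to $O(\tau)$, by the map
\[
(\zeta,s)\mapsto\big((1-\gamma)\zeta+\gamma g/s,\ \zeta-g/s\big).
\]
This map exchanges the two points $\pm(\gamma/2,-1)$. Its Jacobian is the same at both, with characteristic polynomial
\begin{equation}\label{eq:gdpoly}
z^2-(1-\gamma+g)z+g .
\end{equation}
This polynomial is positive at $\pm1$, and $0<g<1$, so it is Schur-stable.

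In a suitable norm, the distance $\Delta_k$ from the periodic orbit therefore satisfies $\Delta_{k+1}\le\vartheta\Delta_k+C\Delta_k^2+C\tau$ with $\vartheta<1$. Fix $\tau$ small and require $|\zeta-\gamma/2|\le\tau$ in \eqref{eq:th0}. Induction gives $\Delta_k=O(\tau)$ for all $k\le K$, which keeps $s_k$ in the required range. Thus $\|x_K\|\ge(L/2)^Ky_0/2$.

Take $L^2=cM$, with $c$ small enough that \eqref{eq:th0} implies $\|\tilde\Theta_0\|_F\le M$. Then $K\asymp M$. The allowed $\theta_0$ fill a cylinder of height $\asymp\sqrt M$ and radius $\asymp M$, which has probability at least $cM^{-1/2}$. The states $y_0v_0$ with $y_0\in[R_0/4,R_0/2]$ and $v_0$ as in \eqref{eq:v0} have probability at least $cL^{-(n-1)}$. The product is at least $cM^{-n/2}$.

\subsection{Proof of Proposition \ref{pr:nonres}}\label{ap:nonres}

\emph{Genericity.} Consider
\[
\det(I+H)\det(zI-H)\,\big(zS(-1)-S(z)\big).
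\]
This is a real polynomial in $z$ of degree at most $d+1$, with coefficients polynomial in $H$. A root on the unit circle is also a root of the reversed polynomial, so it makes their resultant vanish. At $H=0$ the polynomial is $z^{d-1}(2z^2-z+1)$. All its roots lie in the open unit disc, so the resultant is not identically zero.

\emph{Gradient descent.} Here $F=1$, $H=1-\gamma$ and $S(z)=(z-1)/(z-1+\gamma)$. The solutions of $S(z)=zS(-1)$ are the roots of \eqref{eq:gdpoly}, which lie in the open unit disc.

\emph{The tuner \eqref{eq:ht}.} Put $\bar\gamma=\gamma\beta$, $h=(1-\beta)(1-\bar\gamma)$ and $p=1-\beta-\bar\gamma$. Then
\[
F=\begin{bmatrix}1-\beta&\beta\\0&1\end{bmatrix},\qquad
H=\begin{bmatrix}h&\beta\\-\gamma h&1-\bar\gamma\end{bmatrix}.
\]
Thus $S=D/E$, where $D(z)=(z-1)(z-p)$ and
\[
E(z)=\det(zI-H)=D(z)+\bar\gamma\big((1-\beta)z+\beta\big).
\]
The conditions \eqref{eq:gains} give $\gamma<1$ and $\bar\gamma^2<\beta(2-\beta)\le1$. Hence $|h|<1$, $E(1)=\bar\gamma>0$, and $E(-1)=1+(3-2\beta)(1-\bar\gamma)>0$. So $H$ is Schur-stable. The powers of $F$ are bounded because $|1-\beta|<1$.

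Next, $p>-1$. Otherwise $\bar\gamma\ge2-\beta$, so $\beta>1$ and $2-(1+\gamma^2)\beta\le\bar\gamma(1-\gamma)$. The last condition in \eqref{eq:gains} would then give
\[
(3\beta-2)^2<2(\beta-\bar\gamma)^2\le8(\beta-1)^2,
\]
which is false for $\beta>1$. Therefore
\[
g=\frac{E(-1)}{D(-1)}=1+\frac{\bar\gamma(2\beta-1)}{2(1+p)}>0 .
\]

We must show that $zE-gD=z^3+a_2z^2+a_1z+a_0$ has no root on the unit circle. Its values at $1$ and $-1$ are $\bar\gamma$ and $-2E(-1)$, both nonzero. A nonreal root on the circle would force
\[
T:=a_1-a_0a_2+a_0^2-1=0 .
\]
The coefficients are $a_0=-gp$, $a_1=p+g(1+p)+\bar\gamma\beta$, and $a_2=\bar\gamma(1-\beta)-(1+p+g)$. With $\chi=gp$, substitution gives
\begin{align*}
T&=(1-\chi)(1-p)(g-1)+\bar\gamma\big(\beta+\chi(1-\beta)\big)\\
&=\bar\gamma\big((1-\chi)w+\chi\big),\qquad w=\frac{3\beta-\bar\gamma}{2(1+p)}>0 .
\end{align*}
We show that $T>0$ in each of three cases.
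\begin{itemize}
\item Let $p\ge0$. If $\beta\le1/2$, then $g\le1$. If $\beta>1/2$, then $p<1/2$ and $g\le5/4$. Either way $0\le\chi\le1$, so $T>0$.
\item Let $p<0$ and $w\ge1$. Then $T/\bar\gamma=w+|\chi|(w-1)>0$.
\item Let $p<0$ and $w<1$. Then $1-\beta<\bar\gamma<\beta$ and $5\beta+\bar\gamma<4$, so $1/2<\beta<3/4$. This gives $w>\beta>1/2$, $|p|<1/2$ and $g<2$. Hence $|\chi|<1$ and $T/\bar\gamma>2w-1>0$.
\end{itemize}

\subsection{Proof of Theorem \ref{th:main}}\label{ap:main}

Use the construction of Appendix \ref{ap:red} with $\zeta=0$, $\theta'=0$, $y_0=2\max\{1,\sqrt\mu\}$ and $v_0=b+\eta b_\perp/(Ls_{-1})$. We choose the $s_k$ so that the input \eqref{eq:r} vanishes after a fixed time $k_0$.

\emph{The linearized equation.} Since
\[
S(z)=1+\big[(zI-H)^{-1}(H-I)\one\big]_1,
\]
$S$ is the transfer function from $\rho$ to $p^1$ in \eqref{eq:red}. Its impulse response is $O(\vartheta^k)$ for some $\vartheta<1$. If $s_k$ is defined for all $k\in\mathbb Z$ with $1/2\le|s_k|\le2$, Lemma \ref{le:red} therefore gives
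\begin{equation}\label{eq:conv}
p^1_k=(S*\rho)_k+O(\tau+\vartheta^k),\qquad0\le k\le K .
\end{equation}
Here $S*$ is convolution on $\mathbb Z$ with the impulse response. The term $\vartheta^k$ accounts for the inputs before time zero.

By \eqref{eq:nonres}, the rational function $1-gS(z)/z$ has no zero on the unit circle. Its reciprocal has an absolutely summable Laurent series there, with coefficients $(l_j)_{j\in\mathbb Z}$ in powers of $z^{-1}$.

Let $\omega$ be a sequence supported on $k_0\le k<K$ with $|\omega_k|\le\delta$, where $\delta\|l\|_1\le1/2$. Set
\[
\sigma=l*\omega,\qquad s_k=(-1)^k+\sigma_k .
\]
Then $\sigma_k-g(S*\sigma)_{k-1}=\omega_k$ and
\[
\rho_k=g(-1)^k+g\sigma_{k-1}+O(\delta^2).
\]
Since $gS(-1)=1$, \eqref{eq:conv} gives, for $k_0\le k<K$,
\begin{equation}\label{eq:br}
|s_k-p_k^1-\omega_k|\le C_2(\delta^2+\tau+\vartheta^{k_0}).
\end{equation}
The constant $C_2$ does not depend on $b$, $L$, $\delta$, $\tau$ or $k_0$.

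\emph{An exact trajectory.} Fix $\delta\le1/(2C_2)$. Then fix $\tau\le1/4$ and $k_0$ so that Lemma \ref{le:red} applies and the right side of \eqref{eq:br} is at most $\delta$. The continuous map
\[
\omega\mapsto\big(\omega_k-s_k+p_k^1\big)_{k_0\le k<K}
\]
sends the cube $[-\delta,\delta]^{K-k_0}$ into itself. By Brouwer's theorem it has a fixed point. At that point $s_k=p_k^1$, and so $r_k=0$, for $k_0\le k<K$.

Set $r_k=0$ for $k\ge K$ and $x_{m0}=0$. By \eqref{eq:r}, $R\le C(2L)^{k_0}y_0$, whereas $\|x_K\|\ge(L/2)^Ky_0/2$. Since $L\ge4$, we have found a trajectory with
\begin{equation}\label{eq:master}
\frac{\|x_K\|}{R}\ge cL^{K/2-2k_0},\qquad\|\tilde\Theta_0\|_F\le\frac{C_1L^2}{\eta},
\end{equation}
where $C_1=|g|\,\|B^+\|$ and $K=\lfloor\tau L^2/\eta^2\rfloor>k_0$.

\emph{Part (a).} If $\eta=0$ for every unit $b$ in the range of $B$, then $A$ acts on that range as a scalar. Controllability then forces $A=aI$. So we can fix $b$ with $\eta>0$. Take $L=\sqrt{M\eta/C_1}$. Then $K\asymp M$, and \eqref{eq:master} gives $\log\Gamma(M)\ge cM\log M$.

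\emph{Part (b).} Now $\eta$ also vanishes at some unit vector in the range of $B$. Hence $m\ge2$, and the unit sphere of that range is connected. By continuity, $\eta$ takes every sufficiently small positive value. Take $L=1/\tau$ and choose $b$ with $\eta=C_1L^2/M$. Then $K\asymp M^2$, and \eqref{eq:master} gives $\log\Gamma(M)\ge cM^2$.

The last claim of the theorem follows from Propositions \ref{pr:upper} and \ref{pr:nonres}.

\subsection{Proof of Theorem \ref{th:fg}}\label{ap:fg}

\emph{Lower bound.} Choose $Y\in\R^{(n-m)\times n}$ with kernel equal to the range of $B$, and put $z=Yx$. Write $YAx=A_1z+A_2B^+x$. The pair $(A_1,A_2)$ is controllable: a left eigenvector of $A_1$ annihilating $A_2$ would give a left eigenvector of $A$ annihilating $B$.

Choose $G$ so that $A_1+A_2G$ has distinct real eigenvalues, all at least $4$, and choose the basis for $z$ to make this matrix diagonal. Put $T=B^+-GY$ and $v=Tx$. Then $(z,v)$ are coordinates for $x$. The vector $x_{k+1}-Ax_k$ lies in the range of $B$ exactly when
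\begin{equation}\label{eq:zero}
z_{k+1}=(A_1+A_2G)z_k+A_2v_k .
\end{equation}

Fix a unit vector $z_0$ and let $\delta=1/(1+\|A_2\|)$. Given $w_0,\dots,w_{K-1}\in\R^m$ of norm at most $\delta$, put $w_K=0$. Define a path by \eqref{eq:zero} and $v_k=\|z_k\|w_k$. Then
\[
3\|z_k\|\le\|z_{k+1}\|\le C\|z_k\|,\qquad\|x_k\|\asymp\|z_k\| .
\]
Hence $x_{k+1}-Ax_k=B\varepsilon_{k+1}$ with $\|\varepsilon_{k+1}\|\le C\|x_k\|$. Feed these data to the tuner. By \eqref{eq:fg}, $\|\hat\Theta_k-\hat\Theta_0\|_F\le Ck$.

Let $M'=M/\|T\|_F$, and define
\[
w'_k=\frac{\varepsilon_{k+1}-(\hat\Theta_k-\hat\Theta_0)x_k}{M'\|z_k\|},\qquad0\le k<K .
\]
Then $\|w'_k\|\le C(1+k)/M\le\delta$ if $K=\lfloor cM\rfloor$ with $c$ small. The map $w\mapsto w'$ is continuous, so it has a fixed point by Brouwer's theorem. At that point
\[
\varepsilon_{k+1}=(M'T+\hat\Theta_k-\hat\Theta_0)x_k .
\]
The path therefore solves \eqref{eq:loop} with $r\equiv0$, for the plant with $\tilde\Theta_0=M'T$. Taking $x_{m0}=0$ gives $\Gamma(M)\ge c3^K$.

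\emph{Upper bound.} Continuity and \eqref{eq:fg} are immediate from \eqref{eq:rl}. Let $\tilde\Xi_k=\hat\Xi_k-\Theta_*$. Since $\Sigma_{k+1}^{-1}=\Sigma_k^{-1}+x_kx_k^\top$, each step lowers $\mathrm{Tr}(\tilde\Xi_k\Sigma_k^{-1}\tilde\Xi_k^\top)$ by $\|\tilde\Xi_kx_k\|^2/W_k$. It also lowers $\mathrm{Tr}\,\Sigma_k$ by $\|\Sigma_kx_k\|^2/W_k$. Thus
\[
\sum_k\frac{\|\tilde\Xi_kx_k\|^2}{W_k}\le M^2,\qquad\sum_k\frac{\|\Sigma_kx_k\|^2}{W_k}\le n .
\]
The Cauchy--Schwarz inequality gives $\sum_k\|\hat\Xi_{k+1}-\hat\Xi_k\|_F\le\sqrt nM$. The numbers $a_k=\|\tilde\Xi_{k+1}x_k\|=\|\tilde\Xi_kx_k\|/W_k$ satisfy $\sum_ka_k^2\le M^2$.

Let $\ell_k=\min\{q_k,\|\hat\Xi_{k+1}-\hat\Theta_k\|_F\}$ be the step length. Then
\[
\|\hat\Theta_{k+1}-\hat\Xi_{k+1}\|_F\le\|\hat\Theta_k-\hat\Xi_k\|_F+\|\hat\Xi_{k+1}-\hat\Xi_k\|_F-\ell_k,
\]
so $\sum_k\ell_k\le\sqrt nM$. Whichever term attains the minimum in $\ell_k$,
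\[
\|\varepsilon_{k+1}\|\le\ell_k\sqrt{N_k}+a_k .
\]
Put $X_k=\max\{|x_k|_*,C_0MR\}$ with $C_0$ large. Then \eqref{eq:loop} gives $X_{k+1}\le(1+C\ell_k)X_k$, so $X_k\le CMRe^{CM}$.

Finally, $N_k$ is bounded and $\ell_k,a_k\to0$. Hence $\varepsilon_k\to0$, and $e_k\to0$ because $e_{k+1}=Ae_k+B\varepsilon_{k+1}$.

\end{document}
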